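# Composite Representations of Objectives with Convex Model Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model based Conditional Gradient Method of Malitsky and Ochs applies to every objective that has convex models whose error is controlled by a growth function $\omega(t)=t\psi(t)$. All their examples are composite: the objective is $g\circ F$, with $g$ convex on a finite-dimensional space and $F$ smooth. We ask whether the model assumption forces this structure. For Lipschitz objectives in $N\ge2$ variables and concave $\psi$, we prove that it does if and only if $\psi(t)=O(t^\alpha)$ for some $\alpha>0$. In that case, one explicit inner map serves all objectives. For $\alpha<1$, its derivative can have any Hölder exponent $\beta<\alpha$, while $\beta=\alpha$ is impossible in general. For $\beta$ bounded away from $1$, the optimal number of components is of order $N/(\alpha-\beta)$, even if the inner map may depend on the objective. Consequently, every lower-$\mathscr C^{1,\alpha}$ function is amenable, but some lower-$\mathscr C^1$ function of two variables is not. In one variable, four components always suffice.

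## 1 Introduction

Many algorithms for non-smooth non-convex optimization replace the objective $f$ near the current point $\bar x$ by a convex *model function* $f_{\bar x}$. Malitsky and Ochs [13] minimize the model over a compact convex set $C\subset\mathbb R^N$ and then perform an Armijo line search. Their convergence theorem rests on the estimate
$$|f(x)-f_{\bar x}(x)|\le\omega(\|x-\bar x\|),\qquad \omega(t)=o(t).\tag{1}$$
The standard source of such models is a composite objective $f=g\circ F$, where $g:\mathbb R^M\to\mathbb R$ is convex and Lipschitz and $F$ is smooth. It has the Gauss–Newton models
$$f_{\bar x}(x)=g\big(F(\bar x)+DF(\bar x)(x-\bar x)\big).\tag{2}$$
The sum of a convex function and a smooth function $h$ corresponds to $F(x)=(x,h(x))$.

In this paper, we ask whether (1) admits any other objectives. For $\omega(t)=Lt^2$ it does not: $f+L\|\cdot\|^2$ is then convex, and $F(x)=(x,\|x\|^2)$ works. For slower growth functions, no convex function need be obtainable by adding a smooth one. An inner map with several non-linear components is much more flexible, however.

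We determine how far this flexibility goes. For $\omega(t)=t^{1+\alpha}$ with $0<\alpha<1$, every Lipschitz objective satisfying (1) is composite with a $\mathscr C^1$ inner map. The number $M$ of components needed in the worst case satisfies
$$\frac{N-1}{8\alpha}\le M\le\frac{2N}{\alpha}+N+1 .$$
If $\omega(t)/t$ is concave and not bounded by any positive power of $t$, then for $N\geq 2$ some objectives have no composite representation at all. Our example is a weighted sum of countably many hinge losses, and its models are explicit.

## 2 Contributions and Related Work

Models of type (1) were studied by Drusvyatskiy, Ioffe and Lewis [6] and turned into line search algorithms in [15, 13]. Composite problems have their own algorithmic theory, see for example [12]. These works pass from composite structure to models. We study the converse.

Objectives with convex models are *semiconvex with a general modulus* [3]. For locally Lipschitz functions, this property corresponds locally to the lower-$\mathscr C^1$ class of Spingarn [17, 4]. Daniilidis and Malick [5] introduced the intermediate lower-$\mathscr C^{1,\alpha}$ classes, and Duda and Zajíček [7] represented semiconvex functions as suprema of smooth functions. Such a supremum is a composition with infinitely many inner components. With finitely many components, the classical result is that lower-$\mathscr C^2$ functions are locally convex minus quadratic [16, Thm. 10.33]. Cannarsa and Sinestrari [3, Sec. 2.1] show that, for Hölder moduli, a decomposition into a convex and a $\mathscr C^1$ function can fail.

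We show that *finitely many components nevertheless suffice for every Hölder modulus*, and we *determine their number up to a constant factor* when $\beta$ stays away from $1$. We also *characterize the moduli for which a representation always exists*. To our knowledge, this yields the first lower-$\mathscr C^1$ function that is not amenable. Lewis, Nicolae and Tian [11] give a prox-regular *set* that is not amenable. That phenomenon cannot occur for Lipschitz functions, for which prox-regularity means lower-$\mathscr C^2$.

Several ideas are borrowed. A fixed inner map with a variable outer function is the format of Kolmogorov's superposition theorem [10]. Our inner map consists of Weierstrass series, with the scales split into residue classes as in Assouad's embedding [1], and of one correction term shaped like a paraproduct [2]. The lower bound uses a covering argument modelled on the Macbeath regions of Ewald, Larman and Rogers [8].

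## 3 Composite Representations

**Assumption 1.** The set $C\subset\mathbb R^N$ is compact and convex, and $0\in\operatorname{int}C$.

**Definition 2 (model class).** A *modulus* is a continuous, non-decreasing, concave function $\psi:\mathbb R_+\to\mathbb R_+$ with $\psi(0)=0$. The class $\mathcal M_\psi$ consists of the Lipschitz functions $f:C\to\mathbb R$ that have convex models $f_{\bar x}:C\to\mathbb R$ satisfying (1) for all $x,\bar x\in C$, with $\omega(t)=Lt\psi(t)$ for some $L>0$. For $\psi(t)=t^\alpha$ we write $\mathcal M_\alpha$.

On a bounded interval, every growth function of [13] is dominated by one of this form. We write $\mathscr C^{1,\beta}$ for maps with $\beta$-Hölder derivative, and $\mathscr C^{1,0}:=\mathscr C^1$.

**Definition 3 (representation).** A *$(\beta,M)$-representation* of $f$ is an identity $f=g\circ F$, where $g:\mathbb R^M\to\mathbb R$ is convex and Lipschitz and $F$ is of class $\mathscr C^{1,\beta}$.

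Our positive results use only one consequence of the model assumption. For $f\in\mathcal M_\psi$ there is a bounded map $v:C\to\mathbb R^N$ with
$$f(x)\ge f(\bar x)+\langle v(\bar x),x-\bar x\rangle-L\|x-\bar x\|\,\psi(\|x-\bar x\|)\qquad\text{for all }x,\bar x\in C.\tag{3}$$
Indeed, with $K=\operatorname{Lip}f+L\psi(\operatorname{diam}C)$, the convex function $f_{\bar x}$ lies above the concave function $f(\bar x)-K\|\cdot-\bar x\|$ and agrees with it at $\bar x$. An affine function separates the two, and its slope $v(\bar x)$ has norm at most $K$. Now apply (1).

For $0\le\beta<\alpha<1$, we abbreviate
$$q:=\frac{1-\beta}{\alpha-\beta}>1 .$$

### 3.1 One Inner Map for All Objectives

**Theorem 4 (universal inner map).** *Let $0\le\beta<\alpha<1$ and $M=N+1+2N\lfloor q\rfloor$. There is $F\in\mathscr C^{1,\beta}(\mathbb R^N,\mathbb R^M)$ such that every $f\in\mathcal M_\alpha$ equals $g\circ F$ on $C$ for some convex Lipschitz function $g$.*

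The map is written down in Example 11, and Section A.2 contains the proof.

**Remark 5.** In [13], $f$ may also be non-Lipschitz or extended-valued. The same $F$ then works, with a proper lsc convex $g$ that is Lipschitz in the variables corresponding to the non-linear components of $F$. See the end of Section A.2.

The value of $M$ in Theorem 4 is at most $4Nq$. It is optimal up to this factor $4$.

**Proposition 6.** *Every $F\in\mathscr C^{1,\beta}(C,\mathbb R^M)$ with the property in Theorem 4 has $M\ge Nq$.*

Section A.3 contains the proof.

### 3.2 Inner Maps that Depend on the Objective

In applications, $F$ is tailored to $f$. In two or more variables, this does not change the order of $M$.

**Theorem 7 (lower bound).** *Let $N\ge2$ and $\alpha\in(0,1)$. There is $f\in\mathcal M_\alpha$ such that, for every $\beta\in[0,\alpha)$, every $(\beta,M)$-representation of $f$ on a neighborhood of $0$ satisfies*
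$$M\ge\frac{1-\beta}{8(1+\beta)}\,(N-1)\,q .\tag{4}$$
*In particular, $f$ has no $(\alpha,M)$-representation for any $M$.*

**Remark 8.** Theorems 4 and 7 give the order $N/(\alpha-\beta)$ uniformly for $\beta$ bounded away from $1$. This covers the limit $\alpha\to0$ with $\beta=0$, and the limit $\beta\to\alpha$ with $\alpha$ fixed. We do not know whether the factor $1-\beta$ in (4) can be removed.

The main theorem answers the question of the introduction.

**Theorem 9 (dichotomy).** *Let $N\ge2$ and let $\psi$ be a modulus. The following are equivalent.*

1. *Every $f\in\mathcal M_\psi$ has a $(0,M)$-representation for some $M$.*
2. *There is $\alpha>0$ with $\psi(t)=O(t^\alpha)$ as $t\to0$.*

*If these conditions fail, some $f\in\mathcal M_\psi$ has no representation on any neighborhood of $0$.*

Both theorems are proved in Section A.5.

### 3.3 The Real Line

The hypothesis $N\ge2$ is necessary in Theorem 9.

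**Proposition 10.** *If $N=1$, then for every modulus $\psi$, every $f\in\mathcal M_\psi$ has a $(0,4)$-representation.*

Section A.6 contains the proof.

## 4 Examples of Inner Maps and Objectives

Throughout, $c\ge1$ denotes constants that may change from line to line.

**Example 11 (a Weierstrass inner map).** Let $0<\beta<\alpha<1$, and let $k$ be an integer with $k(\alpha-\beta)>1-\alpha$. For $\Lambda\ge2$ and $j\ge0$, set $r_j=\Lambda^{-j}$ and $e_j(y)=\exp(\mathrm iy/r_j)$. With congruences taken modulo $k$, define for $a=0,\dots,k-1$
$$U_a(y)=\sum_{j\equiv a}r_j^{1+\beta}e_j(y),\qquad h(y)=\sum_{l<j,\ l\equiv j}r_l^{\alpha-\beta}r_j^{1+\beta}\cos\Big(\frac y{r_j}-\frac y{r_l}\Big).$$
Identifying $\mathbb C$ with $\mathbb R^2$, let
$$F(x)=\Big(x,\ \big(U_a(x_i)\big)_{a,i},\ \sum_{i=1}^Nh(x_i)\Big)\in\mathbb R^{N+2kN+1}.$$
Each of $U_a$ and $h$ is a series $\sum_j\varphi_j$ with $|\varphi_j'|\le cr_j^\beta$ and $|\varphi_j''|\le cr_j^{\beta-1}$. Splitting the differentiated series at $r_j\approx|y-y'|$ shows that $F\in\mathscr C^{1,\beta}$.

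**Lemma 12.** *For $\Lambda$ large enough, there is a bounded map $\mu$ such that*
$$\langle\mu(\bar x),F(x)-F(\bar x)\rangle\ge\|x-\bar x\|^{1+\alpha}\qquad\text{for all }x,\bar x\in[0,1]^N.\tag{5}$$

Section A.1 contains the proof. Geometrically, the image of $F$ leaves a supporting hyperplane faster than quadratically at every one of its points. Alexandrov's theorem forbids this for a hypersurface, but it is possible in higher codimension.

**Example 13 (a cascade of hinge losses).** Let $d=N-1\ge1$. Write $x=(u,s)\in\mathbb R^d\times\mathbb R$ and $Q(p,r)=p+[-r,r]^d$. A *type* is a triple $(\alpha,b,n)\in(0,1)\times(1,\infty)\times\mathbb N$. Given a type and a size $r\in(0,1)$, we now put
$$r_i=r^{\,b^{i-1}},\qquad W_i=r_i^{1+\alpha}\qquad(i\ge1).$$
The type is *admissible* for $\psi$ if there are arbitrarily small $r$ with
$$r_i^\alpha\le\psi(r_i)\qquad(i=1,\dots,n).\tag{6}$$

Take a countable set of admissible types, and list it so that each type occurs infinitely often. For the $m$th entry, choose a size $r\le2^{-m}/10$ that satisfies (6) and $r^{b-1}\le1/(2d+1)$. Let its center be $p=(2^{-m},0,\dots,0)$. The cubes $Q(p,3r)$ of different entries are disjoint.

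Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $Q(0,2)$ and vanishes outside $Q(0,3)$. On the cube of each entry, set
$$\sigma_{ij}(u)=\chi\Big(\frac{u-p}r\Big)\,W_i\Big(2j+\sin\frac{\pi u_j}{r_i}\Big)\qquad(1\le i\le n,\ 1\le j\le d),$$
and let $\sigma_{ij}(u)=0$ in all other cases. The objective is
$$f(u,s)=\sum_{i=1}^\infty2^{-i}\sum_{j=1}^d\max\{s-\sigma_{ij}(u),0\}.\tag{7}$$

*Models.* Each piece of $\sigma_{ij}$ has gradient at most $cr_i^\alpha$ and Hessian at most $cr_i^{\alpha-1}$, where $c$ depends only on $d$ and $\chi$. By (6), over a distance $\rho$ its gradient varies by at most
$$c\,\psi(r_i)\min\{1,\rho/r_i\}\le c\,\psi(\rho).$$
The pieces have disjoint supports and their $\mathscr C^1$ norms tend to $0$. Hence the $\sigma_{ij}$ are $\mathscr C^1$, and their gradients are uniformly bounded with a common modulus $c\psi$. Linearizing every $\sigma_{ij}$ in (7) gives convex models, so $f\in\mathcal M_\psi$.

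*Slices.* Since $\sigma_{ij}\ge0$, we have $f(u,0)=0$. Fix an entry and let $u\in Q(p,2r)$. For $i\le n$, the kink $\sigma_{ij}(u)$ lies in $I_{ij}=[(2j-1)W_i,(2j+1)W_i]$, and for $i>n$ it lies at $0$. These intervals have disjoint interiors, because $(2d+1)W_{i+1}\le W_i$. Thus the increment over $I_{ij}$ of every hinge other than $(i,j)$ is independent of $u$. So there are constants $A_{ij}$ with
$$f\big(u,(2j-1)W_i\big)-f\big(u,(2j+1)W_i\big)=A_{ij}+2^{-i}W_i\sin\frac{\pi u_j}{r_i}.\tag{8}$$

By (8), a representation must reproduce oscillations at $n$ different scales from almost the same inner map $F(\cdot,0)$. This forces $M$ to be large.

**Proposition 14.** *Suppose that the type $(\alpha,b,n)$ occurs in the list, and that (7) has a $(\beta,M)$-representation near $0$ with $0\le\beta<\alpha$. Then*
$$M(b-1)(1+\beta)+\beta d\ \ge\ \frac d2\,(1-b^{-n})\Big(1+\beta-\frac{\alpha-\beta}{b-1}\Big).\tag{9}$$

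Section A.4 contains the proof.

## 5 Applications

### 5.1 The Scope of Gauss–Newton Models

By Theorem 4, every $f\in\mathcal M_\alpha$ has Gauss–Newton models (2) with growth function $ct^{1+\beta}$, for any $\beta\in(0,\alpha)$. For power-type growth, the Gauss–Newton instance of [13] therefore covers the same Lipschitz objectives as the abstract framework, with an arbitrarily small loss in the exponent. Theorem 7 shows that some loss is unavoidable. This is a structural statement: our $g$ is defined by a supremum and need not be cheap to evaluate.

If instead $\psi(t)=1/\log(1/t)$ near $0$, the abstract framework is strictly larger. The convergence theorem of [13] applies to the objective from Theorem 9, although that objective has no composite representation.

### 5.2 Amenable Functions

A function is *lower-$\mathscr C^1$* if it is locally of the form $\max_{\vartheta\in\Theta}\varphi(\cdot,\vartheta)$, with $\Theta$ compact and $\varphi,\nabla_x\varphi$ jointly continuous. It is *lower-$\mathscr C^{1,\alpha}$* if, in addition, $\nabla_x\varphi$ is $\alpha$-Hölder in $x$, uniformly in $\vartheta$.

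A function is *amenable* at $\bar x$ [16, Def. 10.23] if it equals $g\circ F$ near $\bar x$, where $F$ is $\mathscr C^1$, $g$ is proper lsc convex on some $\mathbb R^M$, and no non-zero normal $w$ to $\operatorname{dom}g$ at $F(\bar x)$ satisfies $DF(\bar x)^\top w=0$. Suppose the function is finite near $\bar x$. Then $\bar x$ locally maximizes $\langle w,F(\cdot)\rangle$ for every such normal, so $w=0$ and $F(\bar x)\in\operatorname{int}\operatorname{dom}g$. For finite functions, amenability is thus the same as having a local $(0,M)$-representation.

**Corollary 15.** *Every lower-$\mathscr C^{1,\alpha}$ function with $\alpha>0$ is amenable, and so is every lower-$\mathscr C^1$ function of one variable. For each $N\ge2$, some lower-$\mathscr C^1$ function on $\mathbb R^N$ is not amenable at $0$.*

*Proof.* Linearizing an active function $\varphi(\cdot,\vartheta)$ gives (3) on a small ball, and the proofs of Theorem 4 and Proposition 10 use nothing else. The function (7) is the maximum of $\sum_{i,j}2^{-i}\vartheta_{ij}(s-\sigma_{ij}(u))$ over the compact set of arrays with $\vartheta_{ij}\in[0,1]$. It is therefore lower-$\mathscr C^1$, and the example in Theorem 9 has this form. ∎

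## 6 Conclusion

In two or more variables, the model assumption forces composite structure exactly when the growth function is bounded by a power $t^{1+\alpha}$. The price of the representation is a number of components that grows like $N/(\alpha-\beta)$. For slower growth functions, convex models describe objectives that no finite-dimensional composition can express. The exact constants remain open, as does the behavior of objective-dependent inner maps for $\beta\to1$.

## A Proofs

We write $|\cdot|$ for the volume of a set. For a matrix $A$ with $M$ rows, rank at most $d$ and norm at most $K$, and for $\theta>0$ and $\eta\in(0,1]$, we have
$$E(A,\theta,\eta):=\{w:\|w\|\le\theta,\ \|A^\top w\|\le\theta\eta\},\qquad|E(A,\theta,\eta)|\ge\theta^M\eta^d/c,\tag{10}$$
where $c$ depends only on $M$ and $K$. Indeed, this set contains the product of a ball of radius $\theta\eta/(2+2K)$ in the range of $A$ and a ball of radius $\theta/2$ in its orthogonal complement.

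### A.1 Proof of Lemma 12

We first work in one variable. Fix $x\in[0,1]$ and set
$$\lambda_a=\sum_{l\equiv a}r_l^{\alpha-\beta}e_l(x),\qquad\Phi(y)=h(y)-\sum_a\operatorname{Re}\big(\bar\lambda_aU_a(y)\big).$$
Then $\Phi=\sum_{l\equiv j}r_l^{\alpha-\beta}r_j^{1+\beta}\operatorname{Re}\phi_{lj}$, where
$$\phi_{lj}(y)=\begin{cases}(\bar e_l(y)-\bar e_l(x))\,e_j(y),&l<j,\\-\bar e_l(x)\,e_j(y),&l\ge j.\end{cases}$$
Since $|\phi_{lj}'|\le3/r_j$, the series can be differentiated termwise. Both $\lambda_a$ and $\Phi'(x)$ are bounded uniformly in $x$.

Fix $y\in[0,1]$ with $\rho=|y-x|>0$. Write $R[\phi]=\phi(y)-\phi(x)-\phi'(x)(y-x)$ and $\kappa_j=\min\{1,\rho/r_j\}$. We use the elementary bounds
$$|e_j(y)-e_j(x)|\le\min\{\rho/r_j,\,2\kappa_j\},\qquad|R[e_j]|\le2\rho\kappa_j/r_j .$$

**Diagonal terms.** The term $l=j$ contributes $r_j^{1+\alpha}(1-\cos(\rho/r_j))\ge0$ to $R[\Phi]$. For the index with $r_{j+1}<\rho\le r_j$, this is at least
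$$\tfrac13r_j^{\alpha-1}\rho^2\ge\tfrac13\Lambda^{\alpha-1}\rho^{1+\alpha}.$$

**Off-diagonal terms.** For $l<j$ we have $\kappa_l\le\kappa_j$, and so
$$|R[\phi_{lj}]|=\big|(\bar e_l(y)-\bar e_l(x))(e_j(y)-e_j(x))+e_j(x)R[\bar e_l]\big|\le4\rho\kappa_j/r_l .$$
For $l>j$ we have $|R[\phi_{lj}]|\le2\rho\kappa_j/r_j$. With their weights, these terms are bounded by
$$4\Big(\frac{r_j}{r_l}\Big)^{1-\alpha+\beta}r_j^\alpha\rho\kappa_j\qquad\text{and}\qquad2\Big(\frac{r_l}{r_j}\Big)^{\alpha-\beta}r_j^\alpha\rho\kappa_j,$$
respectively. Let $\nu=k\min\{\alpha-\beta,\,1-\alpha+\beta\}$. Then $\nu>1-\alpha$, by the choice of $k$ and because $\beta>0$. Since $|l-j|$ is a positive multiple of $k$, the sum over $l\ne j$ is at most $c\Lambda^{-\nu}r_j^\alpha\rho\kappa_j$. Furthermore,
$$\sum_jr_j^\alpha\rho\kappa_j=\rho^2\sum_{r_j\ge\rho}r_j^{\alpha-1}+\rho\sum_{r_j<\rho}r_j^\alpha\le c\rho^{1+\alpha}.$$
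Both constants are independent of $\Lambda\ge2$.

**Summation.** For large $\Lambda$, we obtain
$$R[\Phi]\ge\big(\tfrac13\Lambda^{\alpha-1}-c\Lambda^{-\nu}\big)\rho^{1+\alpha}\ge\tfrac14\Lambda^{\alpha-1}\rho^{1+\alpha}.$$
The left side is a linear combination, with bounded coefficients that depend only on $x$, of the increments of $y$, $U_a$ and $h$. The coefficient of $h$ is $1$. Apply this inequality in each of the $N$ coordinates and add. The result involves $h$ only through the last component of $F$. Since $\sum_i|x_i-\bar x_i|^{1+\alpha}\ge\|x-\bar x\|^{1+\alpha}$, multiplication by $4\Lambda^{1-\alpha}$ gives (5). ∎

### A.2 Proof of Theorem 4

After a translation and a dilation, $C\subset[0,1]^N$. The integer $k=\lfloor q\rfloor$ exceeds $q-1=(1-\alpha)/(\alpha-\beta)$. If $\beta=0$, keep this $k$ and increase $\beta$ slightly, so that $k(\alpha-\beta)>1-\alpha$ still holds. Take $F$ and $\mu$ from Example 11 and Lemma 12.

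Let $z'$ denote the first $N$ coordinates of $z\in\mathbb R^M$. With $v$ from (3), define
$$g(z)=\sup_{\bar x\in C}\big\{f(\bar x)+\langle v(\bar x),z'-\bar x\rangle-L\langle\mu(\bar x),z-F(\bar x)\rangle\big\}.$$
At $z=F(x)$ with $x\in C$, every term is at most $f(x)$ by (3) and (5), and the term $\bar x=x$ equals $f(x)$. Hence $g\circ F=f$ on $C$. As a supremum of affine functions with bounded slopes that is finite somewhere, $g$ is convex and Lipschitz. ∎

For Remark 5, replace $f(\bar x)+\langle v(\bar x),z'-\bar x\rangle$ by $f_{\bar x}(z')$, and let $\bar x$ range over $\operatorname{dom}f$. In [13] the models are proper lsc convex with the same domain as $f$, so the same argument applies with (1) in place of (3).

### A.3 Proof of Proposition 6

Let $\mathcal B_K$ be the set of $f\in\mathscr C^{1,\alpha}(C)$ such that both $f$ and $-f$ have the form $g\circ F$ with $g$ convex and $K$-Lipschitz. This set is convex and symmetric, and it is closed by the Arzelà–Ascoli theorem. Since $\mathscr C^{1,\alpha}(C)\subset\mathcal M_\alpha$, the sets $\mathcal B_K=K\mathcal B_1$ cover this Banach space. By Baire's theorem, every bounded subset lies in one of them.

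We apply this to the functions $-\|\cdot-x\|^{1+\alpha}=g_x\circ F$, $x\in C$, and choose $-\mu(x)\in\partial g_x(F(x))$. Then $\mu$ is bounded and satisfies (5) on $C$. Consequently,
$$\langle\mu(x)-\mu(y),F(y)-F(x)\rangle\ge2\|x-y\|^{1+\alpha}.$$

For $r\in(0,1)$, let $E_x=E(DF(x),\varepsilon r^{\alpha-\beta},r^\beta)$. If $w\in E_x$ and $\rho=\|x-y\|\ge r$, then
$$|\langle w,F(y)-F(x)\rangle|\le\varepsilon r^\alpha\rho+c\varepsilon r^{\alpha-\beta}\rho^{1+\beta}<\rho^{1+\alpha},$$
provided $\varepsilon>0$ is small, independently of $r$. Hence $\mu(x)+E_x$ and $\mu(y)+E_y$ are disjoint whenever $\|x-y\|\ge r$.

These sets lie in a fixed ball, and $C$ contains at least $r^{-N}/c$ points at mutual distance at least $r$. By (10), $r^{M(\alpha-\beta)+\beta N-N}$ stays bounded as $r\to0$. This means $M\ge Nq$. ∎

### A.4 Proof of Proposition 14

We use two classical results.

- *John's theorem* [9]. Every convex body in $\mathbb R^M$ contains an ellipsoid whose dilation by the factor $M$ about its center contains the body.
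- *The Poincaré–Miranda theorem* [14]. A continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if, for each $j$, its $j$th component is non-positive on one of the two faces orthogonal to the $j$th axis and non-negative on the other.

The following lemma says that a set which is large in $d$ directions has a point with few approximate normals.

**Lemma 16.** *Let $S\subset\mathbb R^M$ be a convex body with $0\in S$, let $X\subset\mathbb R^M$, and let $\delta,W>0$. Assume:*

1. *There is $P:X\to\mathbb R^d$ whose image contains a cube of side $W$, with $|P_j(z)-P_j(z')|\le\max_{w\in S}|\langle w,z-z'\rangle|$ for all $j,z,z'$.*
2. *For each $z\in X$, there is a convex body $T(z)\subset S$ with $\langle w,z'-z\rangle\le\delta$ for all $w\in T(z)$ and $z'\in X$.*

*Then some $z\in X$ satisfies $|T(z)|\le c\,(\delta/W)^{d/2}|S|$, where $c$ depends only on $M$.*

*Proof.* The statement is invariant under the change of variables $w\mapsto Aw$, $z\mapsto A^{-\top}z$. By John's theorem, we may assume that $S$ lies in the unit ball and $|S|\ge1/c$. Then each $P_j$ is $1$-Lipschitz, which also forces $d\le M$.

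Let $V=\inf_z|T(z)|$. We may suppose $V>0$. Each $T(z)$ contains an ellipsoid $o(z)+2\mathcal E(z)$, where $\mathcal E(z)$ is centered at $0$ and $|\mathcal E(z)|\ge V/c$. Choose a maximal family of points $z_l$ for which the sets $o(z_l)+\mathcal E(z_l)$ are disjoint. It has at most $c/V$ members.

Let $z\in X$. By maximality, there are $l$ and $w\in T(z)\cap(o(z_l)+\mathcal E(z_l))$. For every $w'\in\mathcal E(z_l)$ we have $w+w'\in T(z_l)$, and therefore
$$\langle w',z-z_l\rangle=\langle w+w',z-z_l\rangle+\langle w,z_l-z\rangle\le2\delta .$$
Let $a_1\le\dots\le a_M\le1$ be the semi-axes of $\mathcal E(z_l)$. Then $z$ lies in the box centered at $z_l$ with half-sides $2\delta/a_j$ along these axes.

This box is covered by $c\prod_{j\le d}(a_d/a_j)$ cubes of side $\delta/a_d$. The part of $X$ in the box is thus mapped by $P$ to a set of outer measure at most
$$\frac{c\,\delta^d}{a_1\cdots a_d}\le\frac{c\,\delta^d}{a_1\cdots a_M}\le\frac{c\,\delta^d}V.$$
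Summing over $l$ gives $W^d\le c\,\delta^d/V^2$, which proves the lemma. ∎

We prove the proposition in four steps.

**Reduction to a hyperplane.** Let $f=g\circ F$ near $0$. After rescaling $F$, the function $g$ is $1$-Lipschitz. Consider an entry of type $(\alpha,b,n)$ far out in the list, with size $r$ and center $p$, and put $Q_0=Q(p,2r)$. Constants may depend on $F$, $M$, $d$ and the type, but not on the entry. Set
$$Z(u)=F(u,0),\qquad e=\partial_sF(0),\qquad g_s(z)=g(z+se).$$
Since $DF$ is continuous at $0$,
$$g_s(Z(u))=f(u,s)+o(s)\tag{11}$$
as the entry moves out in the list, uniformly for $u\in Q_0$ and $0\le s\le(2d+1)W_1$.

**Approximate normals.** Let $\delta_i=r_i^{1+\beta}$. For $u\in Q_0$, define
$$\mathcal N_i(u)=\{w:\|w\|\le1,\ \langle w,Z(u')-Z(u)\rangle\le\delta_i\ \text{ for all }u'\in Q_0\}.$$
These sets are compact and convex, contain $0$, and decrease with $i$. Since $g\circ Z=0$, we have $|g_s\circ Z|\le s\|e\|$. Moreover, $W_i/\delta_i=r_i^{\alpha-\beta}$ is small. The subgradient inequality therefore gives
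$$\partial g_s(Z(u))\subset\mathcal N_i(u)\qquad\text{for }0\le s\le(2d+1)W_i.\tag{12}$$

We will choose points $p_1=p$ and $p_{i+1}\in Q_i:=Q(p_i,r_i)$. As $r_{i+1}\le r_i/2$, all cubes $Q(p_i,2r_i)$ lie in $Q_0$. For $u\in Q_i$, the reflected point $u^*=2u-p_i$ thus belongs to $Q_0$, and
$$\|Z(u^*)-2Z(u)+Z(p_i)\|\le c\delta_i .$$
For $w\in\mathcal N_i(u)$ and $u'\in Q_0$, it follows that
$$\langle w,Z(u')-Z(p_i)\rangle\le\langle w,Z(u')-Z(u)\rangle+\langle w,Z(u^*)-Z(u)\rangle+c\delta_i\le c\delta_i .$$
Hence
$$\mathcal N_i(u)\subset c\,\mathcal N_i(p_i)\qquad\text{for all }u\in Q_i.\tag{13}$$

We now thicken these sets. With $\theta_i=\delta_{i+1}/\delta_i$, let
$$E_i=E\big(DZ(p_i),\theta_i,r_i^\beta\big),\qquad S_i=\mathcal N_i(p_i)+E_i .$$
Taylor expansion at $p_i$ gives
$$|\langle w,Z(u')-Z(u)\rangle|\le c\,\theta_ir_i^{1+\beta}=c\,\delta_{i+1}\qquad\text{for }w\in E_i,\ u,u'\in Q_i.\tag{14}$$
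For any choice of $p_{i+1}\in Q_i$, we have $\theta_{i+1}\le\theta_i$ and $\|DZ(p_{i+1})-DZ(p_i)\|\le cr_i^\beta$. Therefore $E_{i+1}\subset cE_i$.

**Each level reduces the volume.** Let $i\le n$, and suppose that $p_i$ has been chosen. We apply Lemma 16 with
$$X=Z(Q_i),\qquad S=cS_i,\qquad T(Z(u))=\mathcal N_{i+1}(u)+E_i,\qquad P_j=\tfrac12\big(g_{(2j-1)W_i}-g_{(2j+1)W_i}\big).$$
By (13), $S$ contains $\mathcal N_i(u)$ and $T(Z(u))$ for all $u\in Q_i$. By (14), the second hypothesis holds with $\delta=c\delta_{i+1}$.

By (12), the subgradients of the two convex functions in $P_j$ at points of $X$ lie in $S$. This gives the Lipschitz bound in the first hypothesis. By (8) and (11),
$$2P_j(Z(u))=A_{ij}+2^{-i}W_i\Big(\sin\frac{\pi u_j}{r_i}+\xi_j(u)\Big),$$
where $\xi_j$ is continuous. Since $n$ is fixed, $|\xi_j|\le\frac12$ for entries far enough out in the list.

Each side of $Q_i$ is a full period of the sine. So $Q_i$ contains a box on whose two $j$th faces the $j$th sine equals $1$ and $-1$. By the Poincaré–Miranda theorem, the vector of expressions in parentheses takes every value in $[-\frac12,\frac12]^d$. Thus $P(X)$ contains a cube of side $2^{-i-1}W_i$.

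Let $p_{i+1}\in Q_i$ be a preimage of the point provided by Lemma 16. Since $S_{i+1}\subset c\,T(Z(p_{i+1}))$, we obtain
$$|S_{i+1}|\le c\Big(\frac{\delta_{i+1}}{W_i}\Big)^{d/2}|S_i|=c\,r_i^{\frac d2\left((b-1)(1+\beta)-(\alpha-\beta)\right)}|S_i| .\tag{15}$$

**Comparison of exponents.** We have $|S_1|\le c$ and
$$r_1\cdots r_n=r_{n+1}^{(1-b^{-n})/(b-1)}.$$
Multiplying (15) for $i=1,\dots,n$ bounds $|S_{n+1}|$ from above. On the other hand, $S_{n+1}\supset E_{n+1}$ and $\theta_{n+1}=r_{n+1}^{(b-1)(1+\beta)}$, so (10) bounds it from below. Together,
$$r_{n+1}^{M(b-1)(1+\beta)+\beta d}\le c\,|S_{n+1}|\le c\,r_{n+1}^{\frac d2(1-b^{-n})\left(1+\beta-\frac{\alpha-\beta}{b-1}\right)} .$$
The type occurs infinitely often, so $r_{n+1}$ can be taken arbitrarily small. This proves (9). ∎

### A.5 Proof of Theorems 7 and 9

**Theorem 7.** For $\psi(t)=t^\alpha$, every type $(\alpha,b,n)$ is admissible. Let $f$ be the function (7) built from all such types with rational $b$. Suppose $f$ has a $(\beta,M)$-representation near $0$ with $\beta<\alpha$. Letting $n\to\infty$ in (9) gives
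$$M(b-1)(1+\beta)\ge\frac d2\Big(1-\beta-\frac{\alpha-\beta}{b-1}\Big)$$
for all rational $b>1$, hence for all real $b>1$. The choice $b-1=2/q$ yields (4).

An $(\alpha,M)$-representation is locally a $(\beta,M)$-representation for every $\beta<\alpha$. Since the right side of (4) tends to infinity as $\beta\to\alpha$, none exists. ∎

**Theorem 9.** If $\psi(t)=O(t^\alpha)$, we may assume $\alpha<1$. Then $\mathcal M_\psi\subset\mathcal M_\alpha$, and Theorem 4 applies.

Otherwise, every type $(\alpha,b,n)$ is admissible. Indeed, there are arbitrarily small $t$ with $\psi(t)\ge t^{\alpha b^{1-n}}$. For $r=t^{b^{1-n}}$ we have $r_n=t$, and so
$$\psi(r_i)\ge\psi(t)\ge r^\alpha\ge r_i^\alpha\qquad(i\le n).$$
Let $f\in\mathcal M_\psi$ be the function (7) built from all types with rational $\alpha$ and $b$. By the computation for Theorem 7, a $(0,M)$-representation near $0$ would satisfy $M\ge d/(8\alpha)$ for every rational $\alpha\in(0,1)$. This is impossible. ∎

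### A.6 Proof of Proposition 10

**Jumps.** After an affine change of variable, $C=[0,1]$. The map $v$ in (3) equals $f'$ almost everywhere. Adding (3) for the pairs $(x,y)$ and $(y,x)$ gives
$$v(y)\ge v(x)-2L\psi(y-x)\qquad\text{for }x<y.$$
Hence $v$ has one-sided limits everywhere, and its jumps $J(p)=v(p+)-v(p-)$ at points $p\in(0,1)$ are non-negative. Only finitely many jumps exceed any positive threshold. After scaling $f$, all jumps are at most $1$.

**Inner functions.** We construct positive numbers $a_1=1$, $a_{n+1}\le a_n/2$, and smooth functions $G_n$. With $P_n=\{p:a_{n+1}^2<J(p)\le a_n^2\}$, they will satisfy:

1. The zeros of $G_n$ in $[0,1]$ are the points of $P_1\cup\dots\cup P_n$, and a point of $P_l$ is a zero of order $n-l+1$.
2. $2a_n|G_n'(p)|=J(p)$ for $p\in P_n$.
3. $|G_n|\le a_n$ and $|G_n'|\le a_n$, and $|G_n|\le\frac14|G_{n-1}|$ if $n\ge2$.
4. The function $B_n=G_{n-2}+G_{n-4}+\cdots$ satisfies $a_n|B_n''|\le2^{-n}$, where $B_1=B_2=0$.

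Suppose $a_1,\dots,a_n$ and $G_1,\dots,G_{n-1}$ are given. Then $B_{n+1}$ is known, and we choose $a_{n+1}$ small enough for property 4. This fixes $P_n$. A polynomial multiplied by a suitable positive smooth function gives a function $H$ with properties 1 and 2.

Set $G_n=\eta\tanh(H/\eta)$, which retains these two properties and satisfies $|G_n|\le\min\{\eta,|H|\}$. Its derivative is $H'/\cosh^2(H/\eta)$, and $|H'|\le a_n/2$ at the zeros of $H$. Also, $H$ vanishes to higher order than $G_{n-1}$ at each zero of $G_{n-1}$. So property 3 holds for small $\eta$.

**Outer function.** The functions $V_n=G_n+G_{n+2}+\cdots$ are $\mathscr C^1$, with $|V_n'|\le2a_n$. By properties 1 and 3, $V_n$ has the same zeros as $G_n$ and the same derivative at them. Let $[n]\in\{1,2\}$ have the parity of $n$, so that $V_n=V_{[n]}-B_n$. Define
$$g_0(x,z_1,z_2)=\sum_{n\ge1}\Big(a_n\big|z_{[n]}-B_n(x)\big|+2^{-n-1}x^2\Big).$$
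By property 4, each summand is the maximum of two convex functions on $[0,1]\times\mathbb R^2$. The sum is Lipschitz there, so it extends to a convex Lipschitz function on $\mathbb R^3$.

We have $g_0(x,V_1(x),V_2(x))=\frac12x^2+\sum_na_n|V_n(x)|$. Its derivative is almost everywhere the sum of a uniformly convergent series of piecewise continuous functions. By properties 1 and 2, this sum has the jump $J(p)$ at every $p\in(0,1)$.

The Lipschitz function $h=f-g_0(\cdot,V_1,V_2)$ therefore has a derivative whose one-sided limits exist and agree everywhere, so $h\in\mathscr C^1$. Thus $f=g\circ F$ with $F=(x,V_1,V_2,h)$ and $g(x,z_1,z_2,z_3)=g_0(x,z_1,z_2)+z_3$. ∎
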